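\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Mput}{\mathcal{M}_{\mathrm{put}}}
\newcommand{\Phigh}{\Pi_{\mathrm{hi}}}
\newcommand{\Vol}{\operatorname{Vol}}
\newcommand{\reach}{\operatorname{reach}}
\newcommand{\dist}{\operatorname{dist}}

\title{Kernel Density and Local PCA Ridges Are Manifolds:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the estimation of a $d$-dimensional manifold $\M\subset\R^n$ of reach at least $\tau$ from a noiseless uniform sample. \citet{MN} proved that the negative logarithm of a Gaussian kernel density estimator of bandwidth $\sigma$, suitably normalized, is an approximate squared-distance function. They deduced that its ridge is a manifold of reach at least $c\sigma$ within Hausdorff distance $O(\sigma^{5/4})$ of $\M$. We give a short proof that needs neither empirical process theory nor the ridge theorem of \citet{FMN}. It rests on one estimate: at the scale of the bandwidth, the function is $C^k$-close to a multiple of the squared distance to a tangent plane. For large samples the argument improves the bounds to reach $c\tau$ and distance $O(\sigma^2/\tau)$. It also proves the companion theorem on local principal components analysis, again with reach $c\tau$.
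\end{abstract}

\section{Introduction}

Given points drawn from an unknown submanifold $\M$ of $\R^n$, one would like an estimate that lies close to $\M$ and is itself a manifold of controlled geometry. \citet{FMN} obtain such estimates as ridges of \emph{approximate squared-distance functions} (asdfs). \citet{MN} build two asdfs from a noiseless sample. Their main theorem (Theorem 16 of their paper) concerns a Gaussian kernel density estimator (KDE) of small bandwidth $\sigma$. It says that, for a large sample and with high probability, the normalized negative logarithm of the KDE is an asdf, and that its ridge near $\M$ is a manifold of reach at least $c\sigma$ within Hausdorff distance $O(\sigma^{5/4})$ of $\M$. Their Theorem 24 is the counterpart for local principal components analysis (PCA) at scale $\bar\tau$, with reach $c\bar\tau$ and distance $O(\bar\tau^2)$.

The definition of an asdf records only that a function has bounded derivatives and is comparable to a squared distance. Extracting a manifold from so little is the content of Theorem 13 of \citet{FMN}, which Mohammed and Narayanan quote. They verify its hypotheses for the KDE in eight lemmas, using Gaussian concentration, moment estimates for the derivatives, covering numbers, Rademacher averages and Dudley's integral.

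We use a stronger property, which is both easier to verify and easier to apply. After rescaling by the bandwidth, each of the two functions is $C^k$-close, near every point of $\M$, to an explicit quadratic. For the KDE this takes one change of variables and one Fourier integral. The asdf conditions follow at once. Moreover, the ridge equation becomes a small perturbation of a linear equation, from which the manifold property, the distance and the reach can all be read off.

\subsection{Related work}

Density ridges were proposed as manifold estimates by \citet{OE}. \citet{GPVW} proved that ridges are stable when a function and its first three derivatives are perturbed. They also placed the ridge of a Gaussian-blurred manifold within $O(\sigma^2\log(1/\sigma))$ of the manifold. For other estimators, reach bounds are given by \citet{FIKLN}, \citet{YX} and \citet{YSLY}, and \citet{FILN} obtain reach proportional to $\tau$ with error quadratic in the noise level.

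The closest recent work is by \citet{QY}. They show that the ridge of the log-KDE is a normal graph over $\M$, with error quadratic in the bandwidth for large samples. They allow noise and nonuniform sampling, and they need fewer samples than we do. The quadratic rate is therefore not new here. Their proof expands the posterior mean and covariance, constructs the population ridge, and passes to the empirical ridge by Bernstein's inequality on a grid. As they note, it gives no quantitative bound on the reach. Our argument bounds the reach, and it needs neither those expansions nor a population ridge.

Several of our steps have precedents. The rescaling, and the comparison of the Gaussian integral over $\M$ with the one over a tangent plane, are in \citet{MN}; we make the comparison for all derivatives at once. They also treat near and far pairs separately in Federer's criterion. Projecting the ridge equation onto a normal space and solving it there by contraction appears in \citet{QY}. The contour formula for spectral projections is standard, and is used in manifold fitting by \citet{FIKLN}. The Fourier argument in Lemma \ref{fourier} goes back to \citet{Parzen}. The least-squares argument in Lemma \ref{pca} is a simple case of the approach of \citet{AL}. Our contribution is the reduction of both theorems to Definition \ref{flat}, and the short proof that results.

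\subsection{Outline}

Section \ref{background} sets up the model and proves the deterministic statement about ridges. Section \ref{kde} proves the main result, Theorem \ref{mainkde}. Section \ref{localpca}, which is independent of Section \ref{kde}, treats local PCA. Section \ref{discussion} comments on the scope of the argument.

\section{Technical background and assumptions}\label{background}

Fix integers $1\le d<n$ and $k\ge4$. The positive constants $c$ and $C$ may change from line to line. They depend only on $n$ and $k$, and in Section \ref{localpca} on a fixed bump function. The ball $B(z,r)$ is closed, and $H$ denotes Hausdorff distance. Matrices carry the operator norm, and $\|f\|_{C^k(B)}=\max_{|\alpha|\le k}\sup_B|\partial^\alpha f|$.

We use the chain rule in the following form. If $f$ and $g$ have bounded $C^j$ norms and take values in a compact convex set on which $\Phi$ is smooth, then $\|\Phi\circ f-\Phi\circ g\|_{C^j}$ is at most a constant times $\|f-g\|_{C^j}$.

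\subsection{Manifolds}

All manifolds are compact embedded $C^2$ submanifolds of $\R^n$ without boundary. Tangent spaces are linear subspaces. The \emph{reach} of $\M$ is the supremum of the $r$ for which every point of the tube $\M_r=\{x:\dist(x,\M)\le r\}$ has a unique nearest point on $\M$. For $z\in\M$, let $P_z$ and $Q_z$ be the orthogonal projections onto $T_z\M$ and $T_z^\perp\M$. We quote two geometric facts.

\begin{thm}\label{quoted}
Let $\M$ be a manifold and $\varepsilon>0$.
\begin{enumerate}
\item[(a)] \textup{\citep[Theorem 4.18]{Federer}} We have $\reach(\M)\ge1/\varepsilon$ if and only if $\dist(b-a,T_a\M)\le\varepsilon|b-a|^2/2$ for all $a,b\in\M$.
\item[(b)] \textup{\citep{BLW}} In that case, the largest principal angle $\gamma$ between $T_a\M$ and $T_b\M$ satisfies $\sin(\gamma/2)\le\varepsilon|b-a|/2$.
\end{enumerate}
\end{thm}

Since $\|Q_a-Q_b\|=\sin\gamma$, a manifold of reach at least $1/\varepsilon$ satisfies
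\begin{equation}\label{reach}
|Q_a(b-a)|\le\tfrac12\varepsilon|b-a|^2,\qquad \|Q_a-Q_b\|\le\varepsilon|b-a|\qquad(a,b\in\M).
\end{equation}
These inequalities give the usual graph coordinates. We include the proof for completeness.

\begin{lem}\label{chart}
Let $\M$ have dimension $d$ and reach at least $1/\varepsilon$. Place $z\in\M$ at the origin, and put $T=T_z\M$ and $\Omega=\{u\in T:|u|<1/(4\varepsilon)\}$. There is a diffeomorphism $\varphi$ from $\Omega$ onto an open subset of $\M$ containing $\{y\in\M:|y|<1/(4\varepsilon)\}$, with Jacobian $J$, such that
\[
P_z\varphi(u)=u,\qquad|\varphi(u)-u|\le2\varepsilon|u|^2,\qquad1\le J(u)\le1+C\varepsilon^2|u|^2 .
\]
\end{lem}

\begin{proof}
Write $P=P_z$, $Q=Q_z$ and $U=\{y\in\M:|y|<1/(2\varepsilon)\}$. For $y\in U$ and a unit vector $v\in T_y\M$, we have $|Qv|=|(Q-Q_y)v|\le\varepsilon|y|$. So $P:U\to T$ is a local diffeomorphism, with singular values between $(1-\varepsilon^2|y|^2)^{1/2}$ and $1$. It is injective: if $a,b\in U$ and $Pa=Pb$, then \eqref{reach} gives
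\[
|b-a|=|Q(b-a)|\le\big(\tfrac12\varepsilon|b-a|+\varepsilon|a|\big)|b-a|,
\]
and the factor in parentheses is less than $1$.

On the compact set $U'=\M\cap B(0,1/(2\varepsilon))$ we have $|Qy|\le\varepsilon|y|^2/2\le|y|/4$, and hence $|y|\le2|Py|$. Therefore $P(U)\cap\Omega=P(U')\cap\Omega$. This set is nonempty, open and closed in $\Omega$, so it equals $\Omega$. Let $\varphi$ be the inverse of $P|_U$ on $\Omega$. The stated bounds follow from those above, since $|\varphi(u)|\le2|u|$.
\end{proof}

\subsection{Model}

From now on $\M$ has dimension $d$, volume $V$ and reach at least $\tau>0$. The points $y_1,\dots,y_N$ are independent and uniform on $\M$.

Each estimator comes with a length $h$, and we divide all coordinates by $h$. The rescaled manifold, still called $\M$, has volume $\widehat V$ and satisfies \eqref{reach}, where
\[
\widehat V=V/h^d,\qquad\varepsilon=h/\tau .
\]
We assume that $\varepsilon$ is below a small constant, and we use the rescaled coordinates unless we say otherwise.

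\subsection{Approximate squared-distance functions}

For $z\in\M$, let
\[
q_z(x)=|Q_z(x-z)|^2
\]
be the squared distance to the tangent plane through $z$. A function $F$ is an \emph{asdf with parameter $\rho$} if the following conditions of \citet{FMN} hold on $B(z,1)$ for every $z\in\M$:
\begin{enumerate}
\item[(A1)] $F$ is $C^k$;
\item[(A2)] $|\partial^\alpha F|\le C_0$ for $|\alpha|\le k$;
\item[(A3)] $c_1(q_z+\rho^2)\le F+\rho^2\le C_1(q_z+\rho^2)$.
\end{enumerate}
One wants $\rho$ to be small in terms of $C_0,c_1,C_1,k$ and $n$. In our results $C_0,c_1,C_1$ are constants in the sense fixed above, while $\rho$ can be made arbitrarily small.

Let $\Phigh(x)$ be the orthogonal projection onto the span of the top $n-d$ eigenvectors of the Hessian $\partial^2F(x)$. Fix any $r\in(0,1]$. The \emph{putative manifold} of $F$ is the ridge
\[
\Mput=\{x\in\M_r:\Phigh(x)\,\partial F(x)=0\}.
\]
\citet{MN} take $r$ to be a particular small constant. Multiplying $F$ by a positive constant leaves $\Mput$ unchanged, and affects (A1)--(A3) only through constant factors.

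\begin{defn}\label{flat}
A $C^k$ function $F$ on $\M_1$ is \emph{$\eta$-flat} if $\|F-q_z\|_{C^k(B(z,1))}\le\eta$ for every $z\in\M$.
\end{defn}

The next theorem contains everything we need about ridges.

\begin{thm}\label{ridge}
Let $F$ be $\eta$-flat, where $\varepsilon\le\eta\le cr$. Then $F$ is an asdf with $\rho^2=2\eta$. The set $\Mput$ is a $d$-dimensional manifold of class $C^{k-2}$, and
\[
H(\M,\Mput)\le C\eta,\qquad\reach(\Mput)\ge c/\eta .
\]
\end{thm}

\begin{proof}
Conditions (A1) and (A2) are clear. Since $|F-q_z|\le\rho^2/2$, condition (A3) holds with $c_1=1/2$ and $C_1=3/2$. For the rest we may take $r=1$, because the distance bound then shows that every $r\ge C\eta$ gives the same set.

\emph{The ridge equation.} Fix $z\in\M$. The Hessian of $q_z$ is $2Q_z$, with eigenvalues $2$ and $0$. For symmetric $A$ with $\|A-2Q_z\|\le1/2$, the projection onto the top $n-d$ eigenvectors is
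\[
\frac1{2\pi\mathrm i}\oint_{|\zeta-2|=1}(\zeta I-A)^{-1}\,d\zeta .
\]
This is a smooth function of $A$, with derivative bounds independent of $z$. As $k\ge4$, the chain rule gives $\|\Phigh-Q_z\|_{C^2(B(z,1))}\le C\eta$. Also $\partial q_z(x)=2Q_z(x-z)$. Hence the map $G_z=\frac12Q_z\Phigh\,\partial F$ from $B(z,1)$ to $T_z^\perp\M$ satisfies
\begin{equation}\label{linear}
G_z(x)=Q_z(x-z)+E_z(x),\qquad\|E_z\|_{C^2(B(z,1))}\le C\eta .
\end{equation}
Because $\|\Phigh-Q_z\|<1$, the projection $Q_z$ is injective on the range of $\Phigh$. So $\Mput\cap B(z,1)$ is exactly the zero set of $G_z$.

\emph{Distance.} Let $a\in\Mput$ and let $z$ be its nearest point on $\M$. Then $a-z$ is normal at $z$, so \eqref{linear} gives $|a-z|=|E_z(a)|\le C\eta$. Conversely, for any $z\in\M$, the map $v\mapsto-E_z(z+v)$ is a contraction of the unit ball of $T_z^\perp\M$ into itself. Its fixed point satisfies $G_z(z+v)=0$ and $|v|\le C\eta$. Thus $H(\M,\Mput)\le C\eta$.

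\emph{Smoothness.} The set $\Mput$ is closed in $\M_1$, hence compact. Let $a\in\Mput$ again have nearest point $z$, so that $B(a,1/2)\subset B(z,1)$. The derivative $L=\partial G_z(a)$ satisfies $\|L-Q_z\|\le C\eta$, so its restriction $L_0$ to $T_z^\perp\M$ is invertible, with $\|L_0^{-1}\|\le2$. By the implicit function theorem, $\Mput$ is a $d$-dimensional $C^{k-2}$ submanifold near $a$, and $T_a\Mput=\ker L$. Since $w-L_0^{-1}Lw\in\ker L$,
\[
\dist(w,T_a\Mput)\le2|Lw|\qquad(w\in\R^n).
\]

\emph{Reach.} By Theorem \ref{quoted}(a), it remains to show that $|Lw|\le C\eta|w|^2$ when $w=b-a$ and $b\in\Mput$. If $|w|\le1/2$, this is Taylor's theorem, since $G_z(a)=G_z(b)=0$ and the second derivatives of $G_z$ are at most $C\eta$. If $|w|>1/2$, let $z'$ be the point of $\M$ nearest to $b$. Then $|w-(z'-z)|\le C\eta$, so $|z'-z|\le2|w|$. By \eqref{reach},
\[
|Lw|\le|Q_z(z'-z)|+C\eta+C\eta|w|\le2\varepsilon|w|^2+C\eta|w|^2\le C\eta|w|^2 .\qedhere
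\]
\end{proof}

\section{Kernel density estimation}\label{kde}

\subsection{Definition of the asdf}

Take $h=\sqrt{2\pi}\,\sigma$. In rescaled coordinates, the Gaussian KDE of bandwidth $\sigma$ is a constant multiple of
\[
p_N(x)=\frac1N\sum_{j=1}^NK(x-y_j),\qquad K(x)=e^{-\pi|x|^2}.
\]
The function studied by \citet{MN} is $F=-\log p_N+\log N_f$. To define the constant $N_f$, place a point $z_0\in\M$ at the origin and put
\[
s=\frac{\sigma^{5/6}}h,\qquad Z=\{y:|P_{z_0}y|\le s,\ |Q_{z_0}y|\le s\},\qquad N_f=\frac{\Vol(\M\cap Z)}{\widehat V\,\Vol(T_{z_0}\M\cap Z)} .
\]
The choice of $z_0$ does not affect the ridge, and our estimates hold for all $z_0$ simultaneously.

\subsection{Bounding $p_N$ in expectation}

Integrating $K$ over a plane gives exactly $e^{-\pi\dist^2}$. Replacing the plane by $\M$ changes each derivative by at most $C\varepsilon$.

\begin{lem}\label{bias}
If $\varepsilon^{d+1}\widehat V\le1$, then for every $z\in\M$,
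\[
\big\|\widehat V\,\E p_N-e^{-\pi q_z}\big\|_{C^k(B(z,1))}\le C\varepsilon .
\]
\end{lem}

\begin{proof}
Use the notation of Lemma \ref{chart}. Fix $|x|\le1$ and $|\alpha|\le k$, and put $g(y)=(\partial^\alpha K)(x-y)$. Since
\[
\widehat V\,\E p_N(x)=\int_\M K(x-y)\,d\Vol(y),\qquad e^{-\pi q_z(x)}=\int_TK(x-u)\,du,
\]
we must show that $|\int_\M g-\int_Tg|\le C\varepsilon$.

We have $|g(y)|+|\partial g(y)|\le Ce^{-|y|^2}$. For $u\in\Omega$, every point of the segment from $u$ to $\varphi(u)$ projects to $u$, and so has norm at least $|u|$. Lemma \ref{chart} therefore gives
\[
|g(\varphi(u))J(u)-g(u)|\le C\varepsilon|u|^2e^{-|u|^2}.
\]
Integrating, we get $|\int_{\varphi(\Omega)}g-\int_\Omega g|\le C\varepsilon$.

On $\M\setminus\varphi(\Omega)$ we have $|y|\ge1/(4\varepsilon)$, so $|g|\le C\varepsilon^{d+2}$. This set contributes at most $C\varepsilon^{d+2}\widehat V\le C\varepsilon$. The integral over $T\setminus\Omega$ is a Gaussian tail, and is also at most $C\varepsilon$.
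\end{proof}

\subsection{A finite sample bound for $p_N$ and its derivatives}

One random variable controls the sampling error at all points and for all the derivatives. We use the inequality of \citet{McDiarmid}: if $X$ is a function of $N$ independent variables, and changing any one of them changes $X$ by at most $b$, then $\mathbb P(X>\E X+t)\le\exp(-2t^2/(Nb^2))$ for $t>0$.

\begin{lem}\label{fourier}
Let $0<\delta<1$. With probability at least $1-\delta$,
\[
\|p_N-\E p_N\|_{C^k(\R^n)}\le C\sqrt{\log(2/\delta)/N}.
\]
\end{lem}

\begin{proof}
Put $\Delta(\xi)=N^{-1}\sum_je^{-2\pi\mathrm i\xi\cdot y_j}-\E e^{-2\pi\mathrm i\xi\cdot y_1}$. The Gaussian $K$ is its own Fourier transform, so
\[
p_N(x)-\E p_N(x)=\int_{\R^n}K(\xi)\Delta(\xi)e^{2\pi\mathrm i\xi\cdot x}\,d\xi .
\]
The norm in question is therefore at most
\[
X=\int_{\R^n}(1+2\pi|\xi|)^kK(\xi)|\Delta(\xi)|\,d\xi .
\]
By independence, $\E|\Delta(\xi)|^2\le1/N$, so $\E X\le C/\sqrt N$. Changing one sample point changes $X$ by at most $C/N$. McDiarmid's inequality finishes the proof.
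\end{proof}

\subsection{$-\log p_N+\log N_f$ is an asdf}

\begin{thm}\label{mainkde}
There is $\sigma_0=\sigma_0(d,V,\tau)>0$ with the following property. Suppose that $0<\sigma\le\sigma_0$, $0<\delta<1$ and
\[
\eta:=\frac\sigma\tau+\frac V{\sigma^d}\sqrt{\frac{\log(2/\delta)}N}\le cr .
\]
Then, with probability at least $1-\delta$, the function $F=-\log p_N+\log N_f$ is an asdf with $\rho^2=C\eta$, and $\Mput$ is a $d$-dimensional manifold of class $C^{k-2}$ which, in the original coordinates, satisfies
\[
\reach(\Mput)\ge c\sigma/\eta\ge c\sigma,\qquad H(\M,\Mput)\le C\sigma\eta .
\]
In particular:
\begin{enumerate}
\item[(a)] if $N\ge V^2\sigma^{-2d-1/2}\log(2/\delta)$, then $H(\M,\Mput)=O(\sigma^{5/4})$ as $\sigma\to0$;
\item[(b)] if $N\ge V^2\tau^2\sigma^{-2d-2}\log(2/\delta)$, then $H(\M,\Mput)\le C\sigma^2/\tau$ and $\reach(\Mput)\ge c\tau$.
\end{enumerate}
\end{thm}

\begin{proof}
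Choose $\sigma_0$ so that $\sigma\le\sigma_0$ implies
\[
\varepsilon^{d+1}\widehat V=\frac{hV}{\tau^{d+1}}\le1,\qquad\varepsilon s=\frac{\sigma^{5/6}}\tau\le\frac18,\qquad(\varepsilon s)^2\le\frac\sigma\tau .
\]
By Lemmas \ref{bias} and \ref{fourier}, with probability at least $1-\delta$ we have $\|\widehat Vp_N-e^{-\pi q_z}\|_{C^k(B(z,1))}\le C\eta$ for all $z\in\M$. As $\eta$ is small, both functions take values in $[e^{-\pi}/2,2]$ on $B(z,1)$. Taking logarithms,
\[
\big\|-\log(\widehat Vp_N)-\pi q_z\big\|_{C^k(B(z,1))}\le C\eta .
\]

The function $F$ differs from $-\log(\widehat Vp_N)$ by the constant $\log(\widehat VN_f)$. Since $\varepsilon s\le1/8$, Lemma \ref{chart} at $z_0$ gives $\M\cap Z=\varphi(T\cap Z)$. So $\widehat VN_f$ is the average of $J$ over $T\cap Z$, and
\[
0\le\log(\widehat VN_f)\le C(\varepsilon s)^2\le C\eta .
\]
Thus $F/\pi$ is $C\eta$-flat, and $\varepsilon\le C\eta$. Apply Theorem \ref{ridge} and multiply lengths by $h$. In case (a) we have $\eta\le\sigma/\tau+\sigma^{1/4}$, and in case (b) we have $\eta\le2\sigma/\tau$.
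\end{proof}

Letting $N\to\infty$ and $\sigma\to0$ as in (a), we see that $\Mput$ converges to $\M$, and we recover all of Theorem 16 of \citet{MN}. Nothing is lost in sample size. To obtain the rate $\sigma^{5/4}$, their proof makes the relative sampling error $O(\sigma^{1/2})$, which by their bounds takes $N$ at least of order $V^2\sigma^{-2d-1}\log(2/\delta)$.

\section{Local principal components analysis}\label{localpca}

\subsection{Definition of the asdf}

Take $h=\bar\tau$. Choose centers $x_i$ among the sample points, at mutual distances at least $1/2.9$, so that every point of $\M$ is within $1/2$ of a center. Choose windows $W_i$ with $B(x_i,1)\subset W_i\subset B(x_i,2)$. This allows both balls and the cylinders used by \citet{MN}. Let $\widehat P_i$ be the projection onto the span of the top $d$ eigenvectors of
\[
\sum_{y_j\in W_i}(y_j-x_i)(y_j-x_i)^\top,
\]
and let $\widehat Q_i=I-\widehat P_i$.

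Fix a $C^k$ function $\theta:\R^d\to[0,1]$ that equals $1$ for $|u|\le1/4$ and $0$ for $|u|\ge1$. Identify the range of each $\widehat P_i$ isometrically with $\R^d$. Put $\theta_i(x)=\theta(\widehat P_i(x-x_i)/2)$ on the cylinder
\[
\{x:|\widehat P_i(x-x_i)|\le2,\ |\widehat Q_i(x-x_i)|\le2\},
\]
and put $\theta_i(x)=0$ elsewhere. The second function of \citet{MN} is
\[
F^{\bar o}(x)=\frac{\sum_i\theta_i(x)\,|\widehat Q_i(x-x_i)|^2}{\sum_i\theta_i(x)} .
\]

As printed, their formula truncates $\theta_i$ to the cylinder of radius $1$. This makes the weights discontinuous unless $\theta$ vanishes for $|u|\ge1/2$, so we use radius $2$. If $\theta$ does vanish there, \eqref{affine} below shows that the two formulas agree on $\M_{1-C\varepsilon}$.

\subsection{Estimating tangent spaces with local PCA}

Put $m=N/\widehat V$. The only probabilistic input is a count of sample points in balls.

\begin{lem}\label{count}
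With probability at least $1-C\widehat Ve^{-cm}$, for every $y\in\M$ the ball $B(y,1/8)$ contains at least $cm$ sample points and the ball $B(y,2)$ contains at most $Cm$.
\end{lem}

\begin{proof}
By Lemma \ref{chart}, $c\le\Vol(\M\cap B(a,t))\le C$ for $a\in\M$ and $1/32\le t\le3$. Take a maximal subset of $\M$ with mutual distances greater than $1/16$. The balls of radius $1/32$ about its points are disjoint, so it has at most $C\widehat V$ points.

For each such point $a$, the sample counts in $B(a,1/16)$ and $B(a,3)$ are binomial, with means between $cm$ and $Cm$. By Chernoff's bound, a binomial variable of mean $\mu$ lies in $[\mu/2,2\mu]$ with probability at least $1-2e^{-\mu/8}$. Take a union bound, and note that every $y\in\M$ is within $1/16$ of some $a$.
\end{proof}

On this event suitable centers exist. Any maximal $1/2.9$-separated subset of the sample will do, because $1/8+1/2.9<1/2$.

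\begin{lem}\label{pca}
On the event of Lemma \ref{count}, $\|\widehat Q_i-Q_{x_i}\|\le C\varepsilon$ for every $i$.
\end{lem}

\begin{proof}
Place $x_i$ at the origin, write $P,Q,\widehat Q$ for $P_{x_i},Q_{x_i},\widehat Q_i$, and let sums run over the sample points $y\in W_i$. PCA minimizes the sum of squared residuals, so \eqref{reach} gives
\[
\sum|\widehat Qy|^2\le\sum|Qy|^2\le Cm\varepsilon^2 .
\]
Since $|\widehat QPy|\le|\widehat Qy|+|Qy|$, it follows that $\sum|\widehat QPy|^2\le Cm\varepsilon^2$.

Let $v\in T_{x_i}\M$ be a leading unit right singular vector of $\widehat QP$, so that $|\widehat QPy|\ge\|\widehat QP\|\,|v\cdot y|$ for all $y$. With $\varphi$ from Lemma \ref{chart}, the ball $B(\varphi(v/2),1/8)$ lies in $W_i$. It contains at least $cm$ sample points, each with $v\cdot y\ge3/8$. Hence $cm\|\widehat QP\|^2\le Cm\varepsilon^2$. Finally, $\|\widehat Q-Q\|=\|\widehat QP\|$, as both equal the sine of the largest principal angle between the two $d$-planes.
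\end{proof}

\subsection{$F^{\bar o}$ is an asdf}

\begin{thm}\label{mainpca}
Let $\bar\tau\le cr\tau$. With probability at least $1-CV\bar\tau^{-d}\exp(-cN\bar\tau^d/V)$, the function $F^{\bar o}$ is an asdf with $\rho=C\bar\tau/\tau$, and $\Mput$ is a $d$-dimensional manifold of class $C^{k-2}$ which, in the original coordinates, satisfies
\[
\reach(\Mput)\ge c\tau\ge c\bar\tau,\qquad H(\M,\Mput)\le C\bar\tau^2/\tau .
\]
\end{thm}

\begin{proof}
Work on the event of Lemma \ref{count}. Fix $z\in\M$ and put $B=B(z,1)$. Only centers with $|x_i-z|\le4$ contribute on $B$, and by separation there are at most $C$ of them. For these centers, \eqref{reach} and Lemma \ref{pca} give $\|\widehat Q_i-Q_z\|\le C\varepsilon$ and $|Q_z(x_i-z)|\le8\varepsilon$. Therefore
\begin{equation}\label{affine}
\big\|\widehat Q_i(\cdot-x_i)-Q_z(\cdot-z)\big\|_{C^k(B)}\le C\varepsilon ,
\end{equation}
and $f_i=|\widehat Q_i(\cdot-x_i)|^2$ satisfies $\|f_i-q_z\|_{C^k(B)}\le C\varepsilon$. Also $|\widehat Q_i(x-x_i)|<2$ on $B$. So $\theta_i(x)=\theta(\widehat P_i(x-x_i)/2)$ throughout $B$, and $\|\theta_i\|_{C^k(B)}\le C$.

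To bound the denominator, let $x\in B$ have nearest point $z'\in\M$, and take a center $x_i$ within $1/2$ of $z'$. Then $|x_i-z|\le4$. The vector $x-z'$ is normal at $z'$ and has length at most $1$, so
\[
|\widehat P_i(x-x_i)|\le\tfrac12+\|\widehat P_i-P_{z'}\|\le\tfrac12+C\varepsilon .
\]
Hence $\theta_i(x)\ge1-C\varepsilon\ge1/2$.

The weights $w_i=\theta_i/\sum_j\theta_j$ thus have $C^k(B)$ norms at most $C$. Since
\[
F^{\bar o}-q_z=\sum_iw_i\,(f_i-q_z),
\]
the function $F^{\bar o}$ is $C\varepsilon$-flat. Apply Theorem \ref{ridge} and multiply lengths by $\bar\tau$. For the stated value of $\rho$, note that \eqref{affine} also gives $\frac12q_z-C\varepsilon^2\le f_i\le\frac32q_z+C\varepsilon^2$. Averaging with the weights $w_i$ yields (A3) with $\rho=C\varepsilon$.
\end{proof}

\citet{MN} take $\bar\tau$ of order $N^{-1/(d+\beta)}$ for a small $\beta>0$. The probability above then tends to $1$, and their Theorem 24 follows. The proof uses only the spacing of the centers and the conclusion of Lemma \ref{pca}, so it also covers every cylinder packet that is admissible in their sense.

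\section{Discussion}\label{discussion}

The stronger bounds come from retaining one piece of information. Condition (A2) says that the third and fourth derivatives of $F$ are bounded, whereas flatness says that they are at most $\eta$. The second derivatives in \eqref{linear} are then small as well, which gives reach of order $1/\eta$ in place of order $1$. In the same way, \eqref{linear} locates the ridge to within order $\eta$, whereas a bound through (A3) gives order $\rho$, which for the KDE is $\sqrt\eta$.

We have not optimized the sample size for the KDE. Lemma \ref{fourier} ignores the small variance of the kernel, which \citet{QY} exploit to obtain error of order $\sigma^2$ from about $\sigma^{-d-2}\log(1/\sigma)$ samples. As in \citet{MN}, our constants depend on the ambient dimension, and $\Mput$ is the part of the ridge inside a tube about $\M$. Rules for selecting that part from the data are given by \citet{QY}.

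\end{document}
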